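# Optimal Rates of Noiseless Online Mirror Descent with the $p$-Norm Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast online mirror descent with the $p$-norm divergence, $1<p<2$, can approach a sparse target in noiseless least squares regression when the step size sequence is arbitrary. Lei and Zhou proved linear convergence for strongly smooth mirror maps and asked for rates with this mirror map. For inputs uniform on the sphere and a nonzero target with at least three zero coordinates, we show that no step size sequence gives linear convergence. The best possible mean square error after $T$ iterations is $\exp(-\Theta(T^{1/3}\log^{2/3}T))$, and the best possible almost sure rate is $\exp(-T^{1/2+o(1)})$. Both are attained by explicit deterministic sequences containing very long steps, whereas bounded step sizes give at best polynomial rates. Up to logarithmic factors in the exponent, the upper bounds hold for every bounded input distribution with a positive definite covariance matrix.

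## 1 Introduction

Mirror descent adapts gradient descent to the geometry of a learning problem through a mirror map. When the target vector is expected to be sparse, a standard choice [7, 11] is the **$p$-norm divergence** $\Psi_p(w)=\frac12\|w\|_p^2$ on $\mathbb R^d$ with $1<p<2$. Its Bregman distance is
$$D_{\Psi_p}(\tilde w,w)=\Psi_p(\tilde w)-\Psi_p(w)-\langle \tilde w-w,\nabla\Psi_p(w)\rangle .$$

Let $x_1,x_2,\dots$ be independent copies of a bounded random vector $X\in\mathbb R^d$ whose covariance matrix $\mathcal C=\mathbb E[XX^\top]$ is positive definite. Let $y_t=\langle w^*,x_t\rangle$ be noiseless measurements of a target $w^*$. With the least squares loss, the **online mirror descent** (OMD) algorithm starts from a vector $w_1$ and iterates
$$\nabla\Psi_p(w_{t+1})=\nabla\Psi_p(w_t)-\eta_t\,[\langle w_t,x_t\rangle-y_t]\,x_t,\qquad t\in\mathbb N. \tag{1.1}$$
Throughout, a step size sequence $\{\eta_t\}$ is any deterministic sequence of positive numbers. For $p=2$, (1.1) is the randomized Kaczmarz algorithm, which converges linearly with a suitable constant step size [16].

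Lei and Zhou [13, Theorem 1(b)] extended this linear convergence to all strongly convex and strongly smooth mirror maps. The map $\Psi_p$ is not strongly smooth. For it they showed that step sizes below a fixed threshold give convergence exactly when $\sum_t\eta_t=\infty$, and they asked for explicit rates [13, Section 2.4].

This paper finds the **optimal rate over all step size sequences** in the noiseless case. We first state the result for normalized Gaussian measurements, where our upper and lower bounds meet. It is proved in Section 6. We write $|\cdot|$ for the Euclidean norm.

**Theorem 1.** *Let $1<p<2$ and let $X$ be uniform on the unit sphere. Assume that $w^*\ne0$ has at least three zero coordinates and that $w_1\neq w^*$. There are $c,C,T_0>0$, depending only on $p,w^*,w_1$, with the following properties.*

*(a) Every step size sequence satisfies*
$$\mathbb E|w_T-w^*|^2\ge \exp\big(-C\,T^{1/3}\log^{2/3}T\big),\qquad \forall T\ge T_0,$$
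*and some step size sequence satisfies*
$$\mathbb E|w_T-w^*|^2\le \exp\big(-c\,T^{1/3}\log^{2/3}T\big),\qquad \forall T\ge T_0 .$$

*(b) For every step size sequence, almost surely $|w_T-w^*|^2\ge\exp(-C\sqrt T)$ for all large $T$. For some step size sequence, almost surely $|w_T-w^*|^2\le\exp(-\sqrt T/\log^4T)$ for all large $T$.*

*(c) Every step size sequence satisfies $\mathbb E|w_T-w^*|^2\ge (T+\max_{t<T}\eta_t)^{-C}$ for $T\ge T_0$.*

By part (a), the linear convergence in [13] cannot be extended to $\Psi_p$ by any choice of step sizes. The constants do not depend on the sequence, so it does not help to tune the sequence to $T$ and $w^*$. By part (c), the step sizes allowed in [13] give at best a polynomial rate, and much longer steps are needed to reach the optimum. Part (b) shows that the optimal exponent changes from $1/3$ to $1/2$ when rare events are ignored. Neither exponent depends on $p$.

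The proofs split the error into a fast part, which short steps reduce, and a slow part, which only long steps reduce efficiently. Each long step disturbs the fast part. The time needed to repair this disturbance determines both the upper and the lower bounds.

## 2 Main Results

Put $q=p/(p-1)$ and $\beta=q-2>0$. Let $S$ be the support of $w^*$ and $N$ its complement. Subscripts $S$ and $N$ denote the corresponding blocks of vectors and matrices.

**Definition 1.** The target $w^*$ is *sparse* if both $S$ and $N$ are nonempty.

Only sparse targets cause difficulty. If $w^*=0$, then $D_{\Psi_p}(w^*,w)=\frac12\|w\|_p^2$. If $N$ is empty, then $\Psi_p$ is twice continuously differentiable near $w^*$. In both cases $D_{\Psi_p}(w^*,w)\le C|w-w^*|^2$ for all $w$, and [13, Theorem 3] gives linear convergence.

**Definition 2.** The input $X$ satisfies a *small ball condition* if there are $C,\vartheta>0$ such that $\mathbb P(|\langle z,X\rangle|\le\delta)\le C\delta^{\vartheta}$ for all unit vectors $z$ and all $\delta>0$.

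### 2.1 Statements of general results

Our first result, proved in Section 4, contains the lower bounds.

**Theorem 2.** *Under the assumptions of Theorem 1, there are $C,T_0>0$ such that the following hold for all $T\ge T_0$ and all $\eta_1,\dots,\eta_{T-1}>0$.*

*(a) With $L_T=T^{1/3}\log^{2/3}T$, we have $\mathbb P\big(|w_T-w^*|\ge e^{-CL_T}\big)\ge e^{-CL_T}$.*

*(b) $\mathbb P\big(|w_T-w^*|\ge e^{-C\sqrt T}\big)\ge1-e^{-\sqrt T}$.*

*(c) $\mathbb P\big(|w_T-w^*|\ge (T+\max_{t<T}\eta_t)^{-C}\big)\ge\frac12$.*

The next two results, proved in Section 6, need no symmetry of $X$. They concern sequences $\mathbf A_1,\mathbf A_2,\mathbf B$ defined in Section 2.2 from two parameters $h_0$ and $c_0$. We take $h_0$ sufficiently small in terms of $p$, $w^*$ and the law of $X$, and then $c_0$ sufficiently small in terms of these and $h_0$. The sequences use no other information about $w^*$.

**Theorem 3.** *Let $w^*$ be sparse. Take $k=1$, or take $k=2$ if $X$ satisfies a small ball condition. With the sequence $\mathbf A_k$, there is $c>0$ such that for all large $T$,*
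$$\mathbb E\big[D_{\Psi_p}(w^*,w_T)\big]\le\exp\big(-c\,(T\log^kT)^{1/3}\big).$$

**Theorem 4.** *Let $w^*$ be sparse. With the sequence $\mathbf B$, there is $c>0$ such that almost surely, for all large $T$,*
$$D_{\Psi_p}(w^*,w_T)\le\exp\big(-c\sqrt T/\log^{7/2}T\big).$$

### 2.2 Explicit step size sequences

Fix $h_0>0$ and $0<c_0\le1$. For an integer $M\ge4$ write $\ell=\log M$. We use three kinds of finite sequences with parameter $M$.

- A **cycle** with long step $\Lambda$ has four blocks of $M$ steps each, with step sizes $\ell^2/M$, $h_0$, $\ell^2/M$, $\ell^2/M$ respectively. They are followed by one step of size $\Lambda$.
- A **sweep** consists of the cycles with long steps $\Lambda_i=\Lambda_0e^{i/\nu}$, $i=0,1,\dots$, for as long as $\Lambda_i\le e^{c_0M}$. It is *gradual of order $k$* if $\Lambda_0=M^2$ and $\nu=M/\ell^k$. It is *quick* if $\Lambda_0=M^q$ and $\nu=\ell^7$.
- The **epoch** $\mathcal E_k(M)$ is a warm-up of $2J$ steps of size $h_0$, where $J=\lceil M^3/\ell^2\rceil$, followed by a gradual sweep of order $k$.

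An epoch has $O(M^3/\ell^k)$ steps, and a quick sweep has $O(M^2\ell^7)$ steps.

The sequence $\mathbf A_k$ is the concatenation of the epochs $\mathcal E_k(2^m)$, $m=2,3,\dots$. The sequence $\mathbf B$ is a concatenation of stages $m=2,3,\dots$, where stage $m$ is $\mathcal E_1(2^m)$ followed by a quick sweep with parameter $4^m$.

### 2.3 Comparison and discussion

In the Euclidean case, Lin and Zhou [14] characterized the step size sequences for which the noisy randomized Kaczmarz algorithm converges. Lei and Zhou [13] carried this over to mirror maps. Schöpfer and Lorenz [15] proved linear convergence for the map $\lambda\|w\|_1+\frac12|w|^2$ through an error bound which controls the Bregman distance by the squared residual. By Lemma 5 below, no such bound holds for $\Psi_p$ at a sparse target.

Azizian, Iutzeler, Malick and Mertikopoulos [2] measured this kind of degeneracy by a Legendre exponent. They derived polynomial last-iterate rates for optimistic mirror descent with decaying step sizes. We know of no earlier superpolynomial rate for (1.1) at sparse targets with general inputs, and of no earlier result excluding linear convergence for all step size sequences.

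Occasional long steps are known to improve the polynomial rate of gradient descent on smooth convex functions [1, 8]. The idea of alternating one long step with many short ones is also not ours. Kelner et al. [10] used it for strongly convex objectives with separated scales, including a stochastic setting.

The closest work is that of Davis, Drusvyatskiy and Jiang [6]. They interlace short gradient steps with long Polyak steps and obtain local complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth. Our cycles follow the same pattern. Their method uses exact gradients and computes each long step from the current function value. Here each gradient comes from one sample, and all step sizes are fixed beforehand. A run which falls behind the schedule is then harmed by the later long steps. As a result, the optimal complexity in mean square has order $\log^3(1/\varepsilon)/(\log\log(1/\varepsilon))^2$.

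Our lower bounds do not cover targets with only one or two zero coordinates, general input distributions, or data-dependent step sizes. The two exponents in Theorem 1(b) differ by a power of $\log T$. We have not optimized the constants.

## 3 A Key Decomposition and Idea of Analysis

From now on $w^*$ is sparse. The letters $c,C$ denote positive constants which may change from line to line. They, and the constants implied by $O$ and $\asymp$, may depend on $p,w^*,w_1$ and the law of $X$. A prime marks a quantity after one step, and $\mathbb E_x$ is the expectation over the sample of that step.

Write $z^{\langle q-1\rangle}=(\operatorname{sgn}(z_j)|z_j|^{q-1})_j$. The Fenchel conjugate of $\Psi_p$ is $\Psi^*(\theta)=\frac12\|\theta\|_q^2$. Its gradient $\nabla\Psi^*(\theta)=\|\theta\|_q^{-\beta}\theta^{\langle q-1\rangle}$ is the inverse of $\nabla\Psi_p$ and satisfies $\|\nabla\Psi^*(\theta)\|_p=\|\theta\|_q$. We use the standard smoothness inequality [4, 9]
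$$\Psi^*(\theta+z)\le\Psi^*(\theta)+\langle\nabla\Psi^*(\theta),z\rangle+\tfrac{q-1}2\|z\|_q^2. \tag{3.1}$$

The vector $\theta^*=\nabla\Psi_p(w^*)$ has support $S$. We describe a point $w$ by its dual error $u=\nabla\Psi_p(w)-\theta^*$, and regard
$$v=w-w^*,\qquad D=D_{\Psi_p}(w^*,w)=\Psi^*(\theta^*+u)-\Psi^*(\theta^*)-\langle w^*,u\rangle$$
as functions of $u$. Thus $\nabla D=v$. A step of size $\eta$ with sample $x$ reads
$$u'=u-\eta rx,\qquad r=\langle v,x\rangle, \tag{3.2}$$
and (3.1) gives
$$D'\le D-\eta r^2+\tfrac{q-1}{2}\eta^2r^2|x|^2. \tag{3.3}$$

The following lemma is proved in the appendix. Put $b=\|\theta^*\|_q^{-\beta}$.

**Lemma 5.** *There is a positive definite matrix $H$, indexed by $S$, such that for $u$ near $0$,*
$$\nabla v(u)=\operatorname{diag}(H,0)+O(|u_S|+|u_N|^\beta),\qquad v_N=\big(b+O(|u_S|+|u_N|^q)\big)u_N^{\langle q-1\rangle}. \tag{3.4}$$
*For all $u\in\mathbb R^d$,*
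$$|v|\asymp|u_S|+\min\{|u_N|,|u_N|^{q-1}\},\qquad D\asymp|u_S|^2+\min\{|u_N|^2,|u_N|^q\}, \tag{3.5}$$
$$c\min\{D,D^{1+\beta/q}\}\le|v|^2\le CD,\qquad |v_N|\le C(|u_N|^\beta+|v|)\,|u_N|. \tag{3.6}$$

Let $B=\mathcal C_{NS}\mathcal C_{SS}^{-1}$ and $\tilde x=x_N-Bx_S$. Define the **slow part** and the **fast part** of the error by
$$s=u_N-Bu_S,\qquad f=v_S+B^\top v_N .$$

**Lemma 6.** *One step satisfies*
$$r=\langle f,x_S\rangle+\langle v_N,\tilde x\rangle,\qquad s'=s-\eta r\tilde x,\qquad \mathbb E_x[rx_S]=\mathcal C_{SS}f,\qquad \mathbb E_x[r\tilde x]=\mathbb E_x[\tilde x\tilde x^\top]v_N .$$

*Proof.* The first two identities follow by substitution. The other two follow from the first, since $\mathbb E_x[\tilde xx_S^\top]=\mathcal C_{NS}-B\mathcal C_{SS}=0$. ∎

We now explain the exponents informally. When $|s|\approx\epsilon$, the mean change of $s$ has order $\eta\epsilon^{1+\beta}$. Halving $s$ in a few steps therefore requires $\eta\approx\epsilon^{-\beta}$. Such a step enlarges $f$ by a factor of about $\eta$, and undoing this takes about $\log(1/\epsilon)$ further steps.

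Reaching accuracy $e^{-M}$ thus involves about $M$ scales, at a cost of about $M$ iterations per long step. This suggests $T\approx M^2$. For the mean square error, each scale must also be passed with failure probability $e^{-cM}$. That needs nearly $M$ long steps per scale, and suggests $T\approx M^3$ up to logarithms.

## 4 Lower Bounds for Arbitrary Step Sizes

In this section the assumptions of Theorem 1 hold, so $B=0$ and $s=u_N$. Put $\alpha=1/5$ and $\gamma=\alpha/(q-1)$. Then $\gamma\le\alpha$ and $\beta\gamma\le\alpha$. No constant depends on the step sizes.

### 4.1 One-step estimates

The first lemma, proved in the appendix, says that a step rarely produces much cancellation.

**Lemma 7.** *For $u\neq0$, $\eta>0$, $I\in\{S,N\}$ and $0<\tau\le2/5$,*
$$\mathbb E_x|u_I'|^{-\tau}\le C\,(|u_I|+\eta|v|)^{-\tau}. \tag{4.1}$$

It follows that a long step typically multiplies the primal error by about $\eta$.

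**Lemma 8.** *For $u\ne0$ and $\eta>0$, we have $\mathbb E_x|v'|^{-\gamma}\le C\big((1+\eta)|v|\big)^{-\gamma}$.*

*Proof.* By (3.5), $|v'|^{-\gamma}$ is bounded both by $C|u_S'|^{-\gamma}$ and by $C(|u_N'|^{-\gamma}+|u_N'|^{-\alpha})$. So (4.1) bounds its expectation both by $C(|u_S|+\eta|v|)^{-\gamma}$ and by $C\min\{|u_N|,|u_N|^{q-1}\}^{-\gamma}$. Take the smaller bound and use (3.5) again. ∎

The next lemma concerns the passage of $u_N$ through a given scale $\epsilon$. It uses a superharmonic Lyapunov function, as in classical transience criteria [12].

**Lemma 9.** *Let $0<\epsilon\le1$, $u_N\ne0$ and $Z=(\epsilon/|u_N|)^\alpha$. For every $\eta>0$,*
$$\mathbb E_xZ'\le CZ, \tag{4.2}$$
$$\mathbb E_xZ'\le Z+C\big((\eta\epsilon^\beta)^\gamma+\epsilon^\alpha\big)(1+Z). \tag{4.3}$$
*If $Z\le2$ and $T\geq2$, then also*
$$\mathbb E_xZ'\le C(\eta\epsilon^\beta)^{-\alpha},\qquad \mathbb P_x(Z'\le Z+1/T)\ge c/\sqrt T. \tag{4.4}$$

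*Proof.* The bound (4.2) is a case of (4.1).

For (4.3), let $z=u_N-\eta\langle v_S,x_S\rangle x_N$, so that $|u_N'-z|\le\eta|v_N|$. Given $x_S$, the vector $z$ is uniform on a sphere centered at $u_N$. The function $|\cdot|^{-\tau}$ is superharmonic for $0<\tau\le1$ in dimension at least three. Hence $\mathbb E_x|z|^{-\tau}\le|u_N|^{-\tau}$ for such $\tau$. Moreover,
$$|u_N'|^{-\alpha}-|z|^{-\alpha}=\frac{|z|^\alpha-|u_N'|^\alpha}{|z|^\alpha|u_N'|^\alpha}\le\frac{(\eta|v_N|)^\alpha}{|z|^\alpha|u_N'|^\alpha}.$$
The Cauchy–Schwarz inequality and (4.1) with $\tau=2\alpha$ yield
$$\mathbb E_xZ'\le Z+CZ\Big(\frac{\eta|v_N|}{|u_N|+\eta|v|}\Big)^{\alpha}.$$
By (3.6), the fraction is at most $\min\{1,\,C\eta|u_N|^\beta+C|u_N|\}$. Since $\gamma\le\alpha$, its $\alpha$-th power is at most $C(\eta|u_N|^\beta)^\gamma+C|u_N|^\alpha$. Now (4.3) follows from $Z|u_N|^\alpha=\epsilon^\alpha$ and
$$Z(\eta|u_N|^\beta)^\gamma=(\eta\epsilon^\beta)^\gamma Z^{1-\beta\gamma/\alpha}\le(\eta\epsilon^\beta)^\gamma(1+Z).$$

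If $Z\le2$, then $|v|\ge c\epsilon^{q-1}$ by (3.5), and (4.1) gives the first bound in (4.4).

For the second, let $\varphi$ be the angle between $u_N$ and $x_N$. Since $u_N'-u_N$ is a multiple of $x_N$, we have $|u_N'|\ge|u_N|\sin\varphi$. The event $\cos^2\varphi\le1/T$ has probability at least $c/\sqrt T$. On it, $Z'\le Z(1-1/T)^{-\alpha/2}\le Z+1/T$. ∎

### 4.2 Proof of the lower bounds

*Proof of Theorem 2.* Let $T$ be large. We begin with two reductions.

By Lemma 8, $\mathbb E|v_T|^{-\gamma}\le C^T\prod_{t<T}(1+\eta_t)^{-\gamma}$. For a suitable constant $A$ we may therefore assume
$$\sum_{t<T}\log(1+\eta_t)\le AT. \tag{4.5}$$
Otherwise Markov's inequality gives $\mathbb P(|v_T|\le1)\le e^{-T}$, which implies all three claims.

Next, (3.2) and (3.5) give $|u_{t+1}|\ge(1-C\eta_t)|u_t|$. So $|v_t|\ge c$ whenever $t\le T$ and all step sizes before time $t$ are below $1/T$. If this applies at $t=T$, we are done. Otherwise let $t_0<T$ be the first index with $\eta_{t_0}\ge1/T$. Then $|v_{t_0}|\ge c$.

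For $0<\epsilon\le T^{-10}$, put $Z_t=(\epsilon/|(u_t)_N|)^\alpha$. By (4.1),
$$\mathbb EZ_{t_0+1}\le C(\epsilon T)^\alpha\le\tfrac12. \tag{4.6}$$
Call an index $t<T$ *small* if $\eta_t\epsilon^\beta\le T^{-2/\gamma}$, *large* if $\eta_t\epsilon^\beta\ge T^{2/\gamma}$, and *critical* otherwise. By (4.3), a small index $t>t_0$ multiplies $\mathbb E[1+Z_t]$ by at most $1+CT^{-2}$. By (4.2), any other index multiplies it by at most $C$. If $m$ indices are not small, we get
$$\mathbb E[1+Z_T]\le C^{m+1}. \tag{4.7}$$

For (c), take $\epsilon=(T+\max_{t<T}\eta_t)^{-K}$, with a constant $K\geq10$ so large that all indices are small. Then (4.7) gives $|(u_T)_N|\ge c\epsilon$ with probability at least $1/2$. The claim follows from (3.5).

For (b), take $\epsilon^\beta=e^{-2\sqrt T}$. An index which is not small has $\log\eta_t\ge\sqrt T$, so $m\le A\sqrt T$ by (4.5). By (4.7) and Markov's inequality, $Z_T\le e^{C\sqrt T}$ with probability at least $1-e^{-\sqrt T}$. The claim again follows from (3.5).

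For (a), we choose a scale with few critical indices. Write $L=L_T$. By (4.5), at most $AT/L$ indices have $\log\eta_t\ge L$. The interval $[L,2L]$ contains at least $cL/\log T$ disjoint open intervals of length $(4/\gamma)\log T$. One of them contains $\log\eta_t$ for at most
$$\frac{CT\log T}{L^2}=\frac{CL}{\log T}$$
indices $t<T$. Choose $\epsilon$ so that $\beta\log(1/\epsilon)$ is its midpoint. Then $\epsilon\le T^{-10}$, and there are at most $CL/\log T$ critical indices.

For $t_0<t\le T$ define $\psi_t=\max\{1+t/T-Z_t,\,0\}$. Let $\mathcal F_t$ be generated by $x_1,\dots,x_{t-1}$. Suppose that $t<T$ and $\psi_t>0$, so that $Z_t\le2$.

- If $t$ is small or large, then (4.3) or (4.4) gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+1/T$. Jensen's inequality then gives $\mathbb E[\psi_{t+1}\mid\mathcal F_t]\ge\psi_t$.
- If $t$ is critical, the second bound in (4.4) gives $\mathbb E[\psi_{t+1}\mid\mathcal F_t]\ge\psi_t/T$.

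Both conclusions are trivial when $\psi_t=0$. Together with (4.6) they yield
$$2\,\mathbb P(Z_T\le2)\ge\mathbb E\psi_T\ge\tfrac12T^{-CL/\log T}=\tfrac12e^{-CL}.$$
On the event $Z_T\le2$ we have $|v_T|\ge c\epsilon^{q-1}\ge e^{-CL}$. This proves (a). ∎

## 5 Progress Made by Cycles and Sweeps

We return to a general input $X$. Since $X$ is bounded and $\mathcal C$ is positive definite,
$$\mathbb P\big(\langle z,X\rangle^2\ge c|z|^2\big)\ge c,\qquad\forall z\in\mathbb R^d. \tag{5.1}$$
We also use Azuma's inequality [3]: a sum of $n$ martingale differences bounded by $K$ in absolute value exceeds $y>0$ with probability at most $\exp(-y^2/(2nK^2))$.

The parameter $h_0$ is small enough that (3.3) gives
$$D'\le D-\tfrac\eta2r^2\qquad\text{for }\eta\le h_0. \tag{5.2}$$
It is restricted further in Step 1 of the next proof. After that, constants may depend on $h_0$, but not on $c_0$ unless this is stated. All statements are for $M$ above a threshold, which may depend on $c_0$.

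### 5.1 One cycle

For a starting point with $s\ne0$, define
$$\xi=\big\langle(s/\|s\|_q)^{\langle q-1\rangle},\tilde x\big\rangle,$$
where $x$ is the sample used in the long step of the cycle. The vector $(s/\|s\|_q)^{\langle q-1\rangle}$ has unit $p$-norm. So $\xi=\langle z,x\rangle$ for a vector $z$ which depends only on the starting point and satisfies $|z|\ge c$. If $s=0$, put $\xi=0$. A superscript $+$ marks values at the end of the cycle.

**Lemma 10.** *Let $M^2\le\Lambda\le e^{c_0M}$ and $\rho>0$. Suppose that $\kappa=\Lambda\rho^\beta$ satisfies $\kappa\le\ell^{-6}$ and $\kappa\rho\le M^{-3/4}$. Run a cycle with long step $\Lambda$ from a point with*
$$a:=\|s\|_q/\rho\le\tfrac12,\qquad|u_S|\le\ell^2\kappa\rho .$$
*There are events $G_1,G_2$ with $\mathbb P(G_1)\le e^{-cM}$ and $\mathbb P(G_2)\le\exp(-M^{1/3})$ such that the following hold. Outside $G_1$, we have $|u|\le C\rho$ throughout the cycle, and*
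$$|u_S^+|\le\tfrac12\ell^2\kappa\rho,\qquad a^+\le a+\ell^5\kappa. \tag{5.3}$$
*Outside $G_1\cup G_2$,*
$$a^+\le a\exp\big(-\tfrac b2\kappa a^\beta\xi^2\big)+M^{-1/9}\kappa. \tag{5.4}$$

*Proof.* Put $\sigma=\rho^{q-1}$. The assumptions give $\rho^\beta\le M^{-2}$ and $\sigma=\kappa\rho/\Lambda\le M^{-2}\kappa\rho$. Consider the convex set
$$\mathcal U=\{u:\ \|s\|_q\le\rho,\ |u_S|\le\ell^3\kappa\rho\}.$$
On $2\mathcal U$ we have $|u|\le C\rho$. There Lemma 5 gives $\nabla v=\operatorname{diag}(H,0)+O(M^{-1/2})$ and
$$|v_N|\le C\sigma,\qquad|f|\le C(|u_S|+\sigma),\qquad|u_S|+|r|\le C(|f|+\sigma). \tag{5.5}$$

*Step 1: short steps.* A step of size $h\le h_0$ from $\mathcal U$ moves $u$ by at most $Ch_0\ell^3\kappa\rho$. For small $h_0$ it ends in $2\mathcal U$. Integrating $\nabla v$ along the step gives
$$f'=f-hr\big(Hx_S+O(M^{-1/2})\big).$$
Hence $W=\langle f,H^{-1}f\rangle$ satisfies
$$W'=W-2hr\langle f,x_S\rangle+O\big(hM^{-1/2}|r||f|+h^2r^2\big). \tag{5.6}$$
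By Lemma 6, $-2r\langle f,x_S\rangle=-r^2-\langle f,x_S\rangle^2+\langle v_N,\tilde x\rangle^2$. For small $h_0$, the error term in (5.6) is at most $hr^2+CW/M$. Therefore
$$W'\le(1+C/M)W-h\langle f,x_S\rangle^2+Ch\sigma^2. \tag{5.7}$$

Call a block *good* if $\langle f,x_S\rangle^2\ge c|f|^2$ in at least $cM$ of its steps. For a suitable $c$, (5.1) and Azuma's inequality show that a block fails to be good with probability exponentially small in $M$. Let $G_1$ be the event that one of the first three blocks is not good.

Consider a block with step size $h$, and let $f_j$ be the fast part after $j$ of its steps. As long as the steps start in $\mathcal U$, iterating (5.7) gives
$$|f_j|\le C\big(|f_0|+\sqrt{hM}\,\sigma\big),\qquad\text{and}\qquad|f_M|\le C\big(e^{-chM}|f_0|+\sqrt{hM}\,\sigma\big)\ \text{ if the block is good}. \tag{5.8}$$

*Step 2: coarse bounds.* Outside $G_1$, apply (5.8) to the four blocks in turn, starting from $|f|\le C\ell^2\kappa\rho$. Each step moves $s$ by at most $Ch(|f|+\sigma)$. Up to constant factors, we obtain the following bounds.

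| Block | $\lvert f\rvert$ during the block | $\lvert f\rvert$ at its end | Total movement of $s$ |
|---|---|---|---|
| 1 | $\ell^2\kappa\rho$ | $\ell M^{-2}\kappa\rho$ | $\ell^4\kappa\rho$ |
| 2 | $M^{-3/2}\kappa\rho$ | $M^{1/2}\sigma$ | $M^{-1/2}\kappa\rho$ |
| 3 | $M^{1/2}\sigma$ | $\ell\sigma$ | $\ell^2M^{1/2}\sigma$ |
| 4 | $\ell\sigma$ | $\ell\sigma$ | $\ell^3\sigma$ |

At the end of block 2 we used $e^{-ch_0M}\kappa\rho=e^{-ch_0M}\Lambda\sigma\le\sigma$, which holds for small $c_0$.

These bounds are valid up to and including a first exit from $\mathcal U$. With (5.5) they give $\|s\|_q\le\rho/2+C\ell^4\kappa\rho<\rho$ and $|u_S|\le C\ell^2\kappa\rho<\ell^3\kappa\rho$. So no exit occurs.

Just before the long step, $|u_S|+|r|\le C\ell\sigma$. That step therefore moves $u$ by at most $C\Lambda\ell\sigma=C\ell\kappa\rho$. This proves (5.3) and the bound $|u|\le C\rho$.

*Step 3: fine bounds.* The bound $|f|\le C\ell^2\kappa\rho$ during block 1, and the absence of an exit there, do not use goodness and hold surely. In that block the increments of $s$ have norm at most $C\ell^4\kappa\rho/M$. By Lemma 6 their conditional means are $O(\ell^2\sigma/M)$. Applying Azuma's inequality to each coordinate, we see that the net displacement of $s$ in block 1 is at most $CM^{-1/8}\kappa\rho$, except with probability $C\exp(-cM^{3/4}/\ell^8)$.

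Now condition on the first three blocks being good. In block 4 we have $h=\ell^2/M$ and $|f|+|r|\le C\ell\sigma$. By (5.6) and Lemma 6,
$$\mathbb E_xW'\le(1-ch)W+Ch\ell^2M^{-1/2}\sigma^2,\qquad|W'-W|\le C\ell^4\sigma^2/M .$$
So at the end of block 4,
$$W\le C\ell^2\big(e^{-c\ell^2}+M^{-1/2}\big)\sigma^2+\sum_{j=1}^M(1-ch)^{M-j}\zeta_j,$$
where the $\zeta_j$ are martingale differences bounded by $C\ell^4\sigma^2/M$. The sum is at most $M^{-1/4}\sigma^2$ except with probability $\exp(-cM^{1/2}/\ell^8)$.

Let $G_2$ be the union of the two exceptional events of this step.

*Step 4: the long step.* Work outside $G_1\cup G_2$, and let $s$ denote the slow part at the start of the cycle. Just before the long step, $|f|\le CM^{-1/8}\sigma$ and $|u_S|\le C\ell\sigma$. At that moment, both the slow part and $u_N$ equal $s+O(M^{-1/8}\kappa\rho)$.

By (3.4), $v_N=bs^{\langle q-1\rangle}+O(M^{-1/8}\sigma)$. Lemma 6 then gives $r=b\|s\|_q^{q-1}\xi+O(M^{-1/8}\sigma)$. With $\delta=b\Lambda\|s\|_q^\beta=b\kappa a^\beta$, it follows that
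$$s^+=s-\delta\|s\|_q\,\xi\,\tilde x+O(M^{-1/8}\kappa\rho).$$
Since $\delta\le b\ell^{-6}$, inequality (3.1) gives
$$\big\|s-\delta\|s\|_q\xi\tilde x\big\|_q^2\le\|s\|_q^2\big(1-2\delta\xi^2+C\delta^2\xi^2\big)\le\|s\|_q^2\,e^{-\delta\xi^2}.$$
This proves (5.4). ∎

### 5.2 One sweep

Gradual sweeps of order 2 are considered only under the small ball condition. We attach the following numbers to a sweep, where $c_1>0$ is a small constant chosen below.

| Sweep | $\kappa$ | $a_*$ | $\lambda$ | Failure probability $\pi$ |
|---|---|---|---|---|
| gradual | $M^{-19/20}$ | $M^{-1/(40q)}$ | $c_1M/\ell$ | $e^{-cM}$ |
| quick | $\ell^{-6}$ | $1/8$ | $\ell^6$ | $1/M$ |

Put $\rho_i=(\kappa/\Lambda_i)^{1/\beta}$, so that $\rho_{i+1}=e^{-1/(\beta\nu)}\rho_i\ge\rho_i/2$. We have $\rho_i\le1$ for gradual sweeps and $\rho_i\le1/M$ for quick sweeps. So $(\Lambda_i,\rho_i)$ meets the numerical assumptions of Lemma 10. A sweep has at most $M^2$ cycles.

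**Proposition 11.** *Each of the following conclusions fails with probability at most $\pi$.*

*(a) Suppose cycle $j$ starts with $\|s\|_q\le a_*\rho_j$ and $|u_S|\le\kappa\rho_j$. Then $|u|\le C\rho_i$ throughout cycle $i$ for every $i\ge j$. In particular, the sweep ends with $|u|\le e^{-c_0M/\beta}$.*

*(b) Suppose the sweep starts with $|u|\le\epsilon\le e^{-\ell^2}$. Then $|u|\le\epsilon^{1/(2q)}$ throughout the sweep.*

*Proof.* (a) Let $a_i$ be the value of $\|s\|_q/\rho_i$ at the start of cycle $i$. Stop the process as soon as $a_i>1/2$ or the event $G_1$ of some cycle occurs. Until then, (5.3) preserves the condition $|u_S|\le\ell^2\kappa\rho_i$, so Lemma 10 applies to each cycle.

If $a_i\le a_*$, then outside $G_1$ we have $a_{i+1}\le e^{1/(\beta\nu)}(a_*+\ell^5\kappa)\le2a_*$.

If $a_*<a_i\le1/2$, use (5.4) outside $G_2$ and (5.3) on $G_2$. Conditionally on the start of the cycle, this gives
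$$\mathbb E\Big[\Big(\frac{a_{i+1}}{a_i}\Big)^{\lambda}\mathbf 1_{G_1^c}\Big]\le e^{\lambda/(\beta\nu)}\Big(e^{\lambda\kappa M^{-1/9}/a_*}\,\mathbb Ee^{-y\xi^2}+e^{\lambda\kappa\ell^5/a_*-M^{1/3}}\Big),\qquad y=\tfrac b2\lambda\kappa a_*^\beta. \tag{5.9}$$
In all cases $\lambda\kappa/a_*\le M^{1/16}$. So the expression in the last parentheses is at most
$$(1+o(1))\,\mathbb Ee^{-y\xi^2}+\exp(-M^{1/4}).$$
We check that the right side of (5.9) is at most 1.

- For a quick sweep, $y$ is a positive constant, so $\mathbb Ee^{-y\xi^2}\le1-c$ by (5.1). Also $\lambda/\nu\to0$.
- For a gradual sweep of order 1, $y\ge\frac b2c_1M^{1/40}/\ell\ge M^{1/50}$, so again $\mathbb Ee^{-y\xi^2}\le1-c$. Here $e^{\lambda/(\beta\nu)}=e^{c_1/\beta}$, and it suffices to take $c_1$ small.
- For a gradual sweep of order 2, the small ball condition gives $\mathbb Ee^{-y\xi^2}\le Cy^{-\vartheta/2}\le CM^{-\vartheta/100}$. Here $e^{\lambda/(\beta\nu)}=M^{c_1/\beta}$, and it suffices to take $c_1<\beta\vartheta/100$.

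Consider the stopped process $a_i^\lambda$, set to zero if the stop is caused by $G_1$. We have shown that its expectation grows by at most $(2a_*)^\lambda$ per cycle. By Markov's inequality and a union bound, the probability of stopping is at most
$$(M^2+1)(4a_*)^\lambda+M^2e^{-cM}.$$
For gradual sweeps $(4a_*)^\lambda\le e^{-cM}$, and for quick sweeps $(4a_*)^\lambda=2^{-\ell^6}$. So this probability is at most $\pi/2$, with a suitable constant in the definition of $\pi$.

The last cycle has $\rho_i^\beta\le2\kappa e^{-c_0M}$. Since $\kappa\to0$, the final assertion of (a) follows.

(b) Put $\bar\rho=\epsilon^{1/q}$ and $K=2+3/\beta$. Let $j$ be the first index with $\rho_j\le M^K\bar\rho$, or $j=\infty$ if the sweep has none. Since $\rho_0\ge M^{-C}$, we have $j\ge1$.

For $i<j$ we apply Lemma 10 with the fixed radius $\bar\rho$. The corresponding numbers $\kappa_i=\Lambda_i\bar\rho^\beta$ increase with $i$ and are at most $M^{-3}$. At the start, $\|s\|_q\le\bar\rho/4$ and $|u_S|\le\bar\rho^{\,q}\le\kappa_0\bar\rho$.

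Exclude the events $G_1$ of these cycles, which have total probability at most $M^2e^{-cM}\le\pi/2$. By (5.3), the ratio $\|s\|_q/\bar\rho$ grows by at most $M^2\ell^5M^{-3}\le1/4$ in total. So the lemma remains applicable, and $|u|\le C\bar\rho$ until cycle $j$ begins.

If $j<\infty$, then $\rho_j\ge M^K\bar\rho/2$. Hence cycle $j$ starts with $|u|\le CM^{-2}\rho_j$, and (a) applies from there on. In either case $|u|\le CM^K\bar\rho\le\epsilon^{1/(2q)}$ throughout the sweep. ∎

## 6 Proving the Convergence Rates

It remains to control the iterates after a failed sweep, and to show that the next warm-up repairs the failure.

**Lemma 12.** *Run one of the sequences $\mathbf A_k$ or $\mathbf B$, under the assumptions of Theorem 3 or Theorem 4. For each of its epochs with a large parameter $M$, the following hold.*

*(a) The epoch ends with $|u|\le e^{-c_0M/\beta}$, except with probability $e^{-cM}$.*

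*(b) If it starts with $|u|\le\epsilon\le e^{-q\ell^2}$, then $|u|\le\epsilon^{1/(2q^2)}$ throughout the epoch, except with conditional probability $e^{-cM}$.*

*(c) For $\mathbf A_k$, we have $\mathbb ED^2\le e^{6c_0M}$ at each time of the epoch.*

*Proof.* We first bound $V=\mathbb ED^2$. Finitely many initial steps multiply $D$ by a bounded factor, so we may ignore the epochs and sweeps with small parameters.

By (5.2), steps of size at most $h_0$ never increase $D$. By (5.1), (5.2) and (3.6), a step of size $h_0$ satisfies
$$D'\le D-c\min\{D,D^{1+\beta/q}\}\quad\text{with conditional probability at least }c. \tag{6.1}$$
Treating $D\ge1$ and $D<1$ separately, we get $V'-1\le(1-c)(V-1)$ for such a step. By (3.3) and (3.6), a long step in a sweep with parameter $M$ gives $D'\le C\Lambda^2D$, and hence $V'\le e^{5c_0M}V$.

Take $c_0$ small. Once $M$ steps of size $h_0$ have followed that long step, the value $V$ before it has been replaced by at most $1+V/2$. In both sequences, these $M$ steps occur before the next long step and before the midpoint of the next warm-up. So $V\le C_0$ just before every long step and at the midpoint of every warm-up. The constant $C_0$ may depend on $c_0$. This proves (c).

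For (a), Markov's inequality gives $D\le e^M$ at the midpoint of the warm-up, except with probability $C_0e^{-2M}$. By Azuma's inequality, the decrease in (6.1) occurs at least $cJ$ times in the second half, except with probability $e^{-cJ}$. The first $CM$ occurrences bring $D$ below 1. Each later one increases $D^{-\beta/q}$ by at least $c$. So the warm-up ends with $D\le CJ^{-q/\beta}$, and (3.5) gives
$$\|s\|_q\le CJ^{-1/\beta},\qquad|u_S|\le CJ^{-1/\beta-1/2}.$$
Now $J\geq M^3/\ell^2$, while $(a_*\rho_0)^\beta\ge M^{-119/40}$ and $\kappa\ge J^{-1/2}$. Hence $\|s\|_q\le a_*\rho_0$ and $|u_S|\le\kappa\rho_0$. Proposition 11(a) with $j=0$ completes the proof of (a).

For (b), $D$ does not increase during the warm-up. By (3.5), $|u|\le C\epsilon^{2/q}\le\epsilon^{1/q}$ there. Then Proposition 11(b) applies to the sweep. ∎

*Proof of Theorem 3.* Let $T$ belong to the epoch with parameter $M$. Apply Lemma 12(a) to the preceding epoch and Lemma 12(b) to the current one. This gives a constant $c_2>0$, independent of $c_0$, such that
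$$|u_T|\le\exp\big(-c_0M/(4q^2\beta)\big)$$
except with probability $e^{-c_2M}$. By (3.5), Lemma 12(c) and the Cauchy–Schwarz inequality,
$$\mathbb ED_T\le C\exp\big(-c_0M/(2q^2\beta)\big)+\exp\big((3c_0-c_2/2)M\big).$$
For $c_0\le c_2/12$ this is exponentially small in $M$. Summing the lengths of the epochs gives $T\le CM^3/\ell^k$. Hence $M\ge c(T\log^kT)^{1/3}$, and the theorem follows. ∎

*Proof of Theorem 4.* Here constants may depend on $c_0$. By Lemma 12(a), the epoch of stage $m$ ends with $|u|\le\exp(-c2^m)$. For large $m$, this meets the assumption of Proposition 11(a) with $j=0$ for the quick sweep. So stage $m$ ends with $|u|\le\exp(-c4^m)$.

Lemma 12(b) and Proposition 11(b) then give $|u|\le\exp(-c4^m)$, with a smaller $c$, throughout stage $m+1$. The probabilities that these statements fail are summable in $m$. By the Borel–Cantelli lemma, almost surely they hold for all large $m$.

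A time $T$ in stage $m+1$ satisfies $2^m\le T\le C16^mm^7$. Hence $4^m\ge c\sqrt T/\log^{7/2}T$. Since $D\le C|u|^2$, the theorem follows. ∎

*Proof of Theorem 1.* The lower bounds in (a) and (c) follow from Theorem 2(a) and (c). The lower bound in (b) follows from Theorem 2(b) and the Borel–Cantelli lemma.

The uniform distribution on the sphere has $\mathcal C=I/d$. Since $d\ge4$, its one-dimensional marginals have a bounded density, so it satisfies the small ball condition with $\vartheta=1$. The upper bounds now follow from Theorem 3 with $k=2$, Theorem 4, and the inequality $|v|^2\le CD$. ∎

## Appendix

This appendix proves Lemmas 5 and 7.

*Proof of Lemma 5.* Let $\theta=\theta^*+u$. For $\theta\ne0$, differentiation gives
$$\nabla v=(q-1)\|\theta\|_q^{-\beta}\operatorname{diag}(|\theta_j|^\beta)-\beta\|\theta\|_q^{2-2q}\,\theta^{\langle q-1\rangle}\big(\theta^{\langle q-1\rangle}\big)^\top .$$
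By the Cauchy–Schwarz inequality, $\langle\theta^{\langle q-1\rangle},z\rangle^2\le\|\theta\|_q^q\sum_j|\theta_j|^\beta z_j^2$. Hence $\nabla v\succeq\|\theta\|_q^{-\beta}\operatorname{diag}(|\theta_j|^\beta)$. At $u=0$ this shows that $\nabla v=\operatorname{diag}(H,0)$ with $H$ positive definite.

Near $u=0$, the coordinates of $\theta_S$ stay away from zero, $\theta_N=u_N$, and $\|\theta\|_q=\|\theta^*\|_q+O(|u_S|+|u_N|^q)$. Substituting into the formulas for $\nabla v$ and $v$ gives (3.4), and also
$$v_S=Hu_S+O(|u_S|^2+|u_N|^q).$$
So near zero we have $|v|\asymp|u_S|+|u_N|^{q-1}$ and $\langle v,u\rangle\asymp|u_S|^2+|u_N|^q$. Since $D(u)=\int_0^1\langle v(tu),u\rangle\,dt$, (3.5) holds near zero.

For large $|u|$, the identity $\|w\|_p=\|\theta\|_q$ gives $|v|\asymp|u|$, and the formula for $D$ gives $D\asymp|u|^2$. On the remaining compact set, all expressions in (3.5) are continuous and positive. This proves (3.5).

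The first part of (3.6) follows by comparing the two relations in (3.5) term by term, using $q(1+\beta/q)=2(q-1)$.

For the second part, suppose first that $\|\theta\|_q\ge\|\theta^*\|_q/2$. Then $|v_N|\le C|u_N|^{q-1}$. Otherwise $\|w\|_p<\|w^*\|_p/2$, so $|v|\ge c$. In that case we use $|v_N|\le|u_N|$, which follows from $|\theta_j|\le\|\theta\|_q$. ∎

*Proof of Lemma 7.* We need a simple case of polynomial anti-concentration [5], which we prove directly. Let $Q$ be a nonzero quadratic form and put $\|Q\|=\max_{|x|=1}|Q(x)|$. Let $g$ be a standard Gaussian vector. In an eigenbasis, $Q(g)=\sum_i\mu_ig_i^2$ with $|\mu_1|=\|Q\|$.

The variable $g_1^2$ lies in any interval of length $2\delta$ with probability at most $C\sqrt\delta$. Conditioning on $g_2,\dots,g_d$ gives $\mathbb P(|Q(g)|\le\delta\|Q\|)\le C\sqrt\delta$. So $\mathbb E|Q(g)|^{-\tau}\le C\|Q\|^{-\tau}$ for $0<\tau\le2/5$. Since $|g|$ and $g/|g|$ are independent, $\mathbb E|Q(g)|^{-\tau}=\mathbb E|g|^{-2\tau}\,\mathbb E|Q(X)|^{-\tau}$. Therefore
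$$\mathbb E|Q(X)|^{-\tau}\le C\|Q\|^{-\tau}.$$

Now choose $j\in I$ with $|u_j|\ge|u_I|/\sqrt d$. On the unit sphere, $u_j'=Q(x)$ for $Q(x)=u_j|x|^2-\eta\langle v,x\rangle x_j$. Taking $x_j=0$ shows that $\|Q\|\ge|u_j|$. The form $\langle v,x\rangle x_j$ has norm $(|v|+|v_j|)/2$, so also $\|Q\|\ge\eta|v|/2-|u_j|$. Combining these bounds with weights $3/5$ and $2/5$ gives $\|Q\|\ge(|u_j|+\eta|v|)/5$. Since $|u_I'|\ge|u_j'|$, (4.1) follows. ∎
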